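\documentclass[a4paper,10pt]{article}
\usepackage[top=3cm,bottom=3.5cm,width=15cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ass}[lem]{Assumption}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\Lw}{\mathcal L^w}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\renewcommand{\Pr}{\mathbb P}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\epsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathscr D}
\newcommand{\I}{\mathscr I}
\newcommand{\Tr}{\mathscr T}
\newcommand{\Ns}{\mathscr N}
\newcommand{\Hs}{\mathscr H}
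\newcommand{\ind}{\mathbf 1}
\newcommand{\e}{\boldsymbol e}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\title{\large A delocalization transition in the planar\\ heavy-tailed random conductance model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We study the Dirichlet eigenvectors of the random conductance Laplacian in $[-n,n]^2\cap\Z^2$, for i.i.d.\ conductances with $\Pr[w\le u]=u^\gamma$ and $0<\gamma<1/4$. Flegel proved that every eigenvector of fixed index concentrates in a single site. We find where this behavior ends. Let $k=\lfloor n^\nu\rfloor$ with $0<\nu<2$. Up to a fraction that vanishes in probability, the first $k$ eigenvectors concentrate in single sites if $\nu<2/(1+4\gamma)$, and they spread over polynomially many sites if $\nu>2/(1+4\gamma)$. For $\nu$ in a nontrivial interval above this threshold we show that the number of these sites is $k\lambda_k\,n^{o(1)}$, where $\lambda_k$ is the $k$th eigenvalue.
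\end{abstract}

\section{Introduction}
Given positive i.i.d.\ conductances $w_{xy}=w_{yx}$ on the edges of $\Z^d$, $d\ge2$, let
\begin{align}
(\Lw f)(x)=\sum_{y\colon y\sim x}w_{xy}\bigl(f(y)-f(x)\bigr)
\end{align}
be the random conductance Laplacian. We are interested in the shape of the solutions to
\begin{align}\label{eq:problem}
-\Lw\psi=\lambda\psi\quad\text{on }B_n=[-n,n]^d\cap\Z^d,\qquad \psi=0\quad\text{outside }B_n,
\end{align}
for large $n$ and small $\lambda$.

The bottom of the spectrum is governed by $\gamma=\sup\{q\ge0\colon\E[w^{-q}]<\infty\}$. For $\gamma>1/4$ it homogenizes \cite{FHS19,NSS17}. For $\gamma<1/4$ it is determined by traps, that is, by sites $x$ where $\pi_x=\sum_{y\sim x}w_{xy}$ is very small. Under regularity assumptions on the law of $w$, Flegel \cite{Fle16,Fle18} proved that for fixed $k$ the $k$th eigenvector almost surely concentrates in the site with the $k$th smallest value of $\pi$. Since traps outnumber homogenized modes at all small energies when $\gamma<1/4$, one may ask whether single sites describe the whole low-lying spectrum.

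In the present paper we answer this question for $d=2$ and $\Pr[w\le u]=u^\gamma$, $0<\gamma<1/4$. The answer is negative, and there is a sharp transition inside the spectrum. Let $k=\lfloor n^\nu\rfloor$ with $0<\nu<2$. A typical eigenvector among the first $k$ lives on one trap if $\nu<2/(1+4\gamma)$, and on polynomially many traps if $\nu>2/(1+4\gamma)$. For $\nu$ in an interval above the threshold we determine the exponent of this number.

The heuristic reason is the following. The $k$th trap has $\pi_x\approx E=(k/n^2)^{1/(4\gamma)}$, and it is coupled with strength $E$ to the homogenized modes. Their density of states is of order one in the plane, so Fermi's golden rule gives the trap a spectral width of order $E^2$. The levels of the traps have spacing $E/k$. Thus about $kE$ traps should hybridize, however far apart they are.

The difficulty is that a proof of hybridization must resolve the spectrum on scales far below $E^2$, whereas the local environment of a trap already shifts its level by that order. To overcome this, we split the \emph{inverse} of $-\Lw$ into a potential, which comes from the traps, and a regular part, which we homogenize. We absorb the level shifts by a coupling of potentials. The result is an auxiliary Anderson model with heavy-tailed potential and long-range hopping, whose resolvent agrees with the true one up to errors of small rank or small Hilbert--Schmidt norm.

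Our results compare well with the Rosenzweig--Porter ensemble of random matrices, whose eigenvectors can spread over a fractional power of the volume, see \cite{KKCA15,vSW19,Ben20,CEH26}. There a mean-field coupling is built into the model and tuned with its size. Here the operator is nearest-neighbor and the law of the disorder is fixed. For the weakly disordered Anderson model, lower bounds on the localization length were proved in \cite{SSW02,BDH25}, and complete delocalization for $d\ge3$ and volume-dependent disorder in \cite{YY26}. For uniformly elliptic acoustic operators, which have no traps, see \cite{DG23}.

Several ideas in our proofs come from earlier work. The use of $\ell^4$ bounds for the concentration of resolvent entries is taken from \cite{BDH25}. The geometric argument behind Lemma \ref{lem:lattice}(b),(c) goes back to Zygmund \cite{Zyg74}, and we remove one site at a time as in the theory of sample covariance matrices \cite{SB95}. The appendix follows the approach to quantitative homogenization of \cite{GO11,GNO14}. For other degenerate settings see \cite{Dar18,GQ26}.

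\subsection*{Model and main objects}
From now on $d=2$. We write $B_r(x)$ for the $\ell^\infty$ ball of radius $r$ around $x$, and $N=|B_n|$. Let $\lambda_1\le\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of \eqref{eq:problem} and let $\psi_1,\dots,\psi_N$ be corresponding real orthonormal eigenvectors. We suppress their dependence on $n$.

We abbreviate $H=-\Lw$ and denote the Dirichlet form by $\En(f,u)=\langle f,Hu\rangle$, with $\En(u)=\En(u,u)$. A function $u$ is \emph{harmonic} on $A$ if $Hu=0$ on $A$. The space $\ell^2(A)$ consists of the functions supported in $A$, the operator $H_A$ is $H$ with zero Dirichlet conditions outside $A$, and $H_A^{-1}$ is extended by zero. Further, $\|\psi\|^2_{\ell^2(A)}=\sum_{x\in A}\psi(x)^2$.

For a matrix $X$ we write $\|X\|$, $\|X\|_{\HS}$ and $\|X\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $\langle X\rangle=N^{-1}\tr X$. If $X$ is self-adjoint and $\pm X\le Y$, then $\|X\|_1\le\tr Y$ and $\|X\|_{\HS}\le\|Y\|_{\HS}$, as one sees in an eigenbasis of $X$.

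\section{Main result}

\begin{ass}\label{ass}
The dimension is $d=2$, and the conductances are i.i.d.\ with $\Pr[w\le u]=u^\gamma$ for $u\in[0,1]$, where $\gamma\in(0,1/4)$.
\end{ass}

Let $k=k_n$ be integers with $k\to\infty$ and $k/n^2\to0$, and put
\begin{align}
E_n=(k/n^2)^{1/(4\gamma)},\qquad g_n=kE_n .
\end{align}
We will see that $\lambda_k$ is of order $E_n$ in probability. We say that a property holds for \emph{typical} $j\le k$ if the expected number of indices $j\le k$ for which it fails is $o(k)$ as $n\to\infty$.

\begin{thm}
Under Assumption \ref{ass} there exists $\theta=\theta(\gamma)>0$ with the following property. For every sufficiently small $\eps>0$ there is $c>0$ such that, whenever $k\to\infty$ and $k/n^2\to0$, the following holds for typical $j\le k$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $A_j=\{x\in B_n\colon|\pi_x-\lambda_j|\le E_n^{2-\eps}\}$ satisfies
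\begin{align}
|A_j|\le1+E_n^{-2\eps}g_n\qquad\text{and}\qquad\|\psi_j\|^2_{\ell^2(A_j)}\ge1-E_n^c .
\end{align}
\item For all sets $A\subset B_n$,
\begin{align}
|A|\le E_n^{\eps}\min\{g_n,E_n^{-\theta}\}\qquad\Longrightarrow\qquad\|\psi_j\|^2_{\ell^2(A)}\le E_n^c .
\end{align}
\end{enumerate}
\end{thm}

The proof is given in Section \ref{sec:main}. Part (ii) is the main assertion, and part (i) shows that it is sharp as long as $g_n\le E_n^{-\theta}$. To state the resulting transition, let $N_a(\psi)$ be the smallest cardinality of a set $A$ with $\|\psi\|_{\ell^2(A)}^2\ge a$, and put
\[
\nu_c=\frac{2}{1+4\gamma},\qquad \nu_1=\frac{2(1+\theta)}{1+\theta+4\gamma}>\nu_c,\qquad \mathfrak d(\nu)=\Bigl(1+\frac1{4\gamma}\Bigr)(\nu-\nu_c).
\]

\begin{cor}\label{cor:exp}
Let Assumption \ref{ass} hold and let $k=\lfloor n^\nu\rfloor$ with $\nu\in(0,2)$. Fix $a\in(0,1)$ and $\eps>0$. Then there is $c>0$ such that for typical $j\le k$
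\begin{enumerate}
\item $\|\psi_j\|_\infty\ge1-n^{-c}$ if $\nu<\nu_c$,
\item $\|\psi_j\|_\infty\le n^{-c}$ if $\nu>\nu_c$,
\item $n^{\mathfrak d(\nu)-\eps}\le N_a(\psi_j)\le n^{\mathfrak d(\nu)+\eps}$ if $\nu_c\le\nu\le\nu_1$.
\end{enumerate}
\end{cor}

Our estimates are uniform in the volume. They therefore also show that the single-site picture fails if the limit $n\to\infty$ is taken before the limit of small energy.

\begin{cor}\label{cor:inf}
Let Assumption \ref{ass} hold and let $\mathfrak m$ be the spectral measure of $-\Lw$ on $\ell^2(\Z^2)$ in the vector $\delta_0$. There is $c>0$ such that for all small $E>0$
\[
\E\sum_{\lambda\le E}\mathfrak m(\{\lambda\})^2\le E^c\;\E\,\mathfrak m([0,E]).
\]
\end{cor}

For simple eigenvalues the sum on the left is $\sum\psi(0)^4$, taken over the eigenfunctions with energy at most $E$. Both corollaries are proved in Section \ref{sec:cor}.

\begin{remark}
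We have not optimized $\theta$. We expect Corollary \ref{cor:exp}(c) to hold for all $\nu\in[\nu_c,2)$, but for $\nu>\nu_1$ we prove only its upper bound and the weaker lower bound $E_n^{\eps-\theta}$. We make no claim about $d\ge3$, about exceptional indices $j$, or about the spectral type on $\Z^2$.
\end{remark}

\section{Auxiliary spectral problems}\label{sec:aux}
Let $E>0$ be small and set
\[
\rho=E^{4\gamma},\quad g=n^2\rho E,\quad I=[1,2],\quad v_x=E/\pi_x,\quad M=EH_{B_n}^{-1},\quad G=(M-z)^{-1}.
\]
The eigenvalues of $M$ are $\mu_j=E/\lambda_j$, and we study those in $I$. Note that $\Pr[\pi_x\le u]$ is a constant multiple of $u^{4\gamma}$ for $u\le1$. The condition $\gamma<1/4$ means that $E/\rho$ is a positive power of $E$. In this section and in the appendix we assume
\begin{align}\label{eq:range}
E^{-\gamma}\le n\le E^{-6}.
\end{align}

Constants $c,C$ do not depend on $E$ or $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(E^m)$ for every $m$. We write $X\prec Y$ if, for every $\eps>0$, w.o.p.\ $|X|\le E^{-\eps}Y$, uniformly in $n$ and in parameters such as sites and energies. The quantities whose expectations we need are bounded by powers of $1/E$, so we restrict to events of overwhelming probability without further comment.

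\subsection{Traps and holes}
We regard $B_n$ as a subset of a torus of side $L=4(n+1)$ with i.i.d.\ conductances. Let $\ell=\lceil\log^2n\rceil$, and call an edge \emph{strong} if $w_e\ge\xi$, where $\xi>0$ is a small constant.

For $\ell\le r\le L/8$, a rectangle of $r\times(4r+1)$ sites is w.o.p.\ crossed lengthwise by $r/2$ edge-disjoint strong paths. Indeed, otherwise Menger's theorem gives a dual path across it with $m\ge r$ edges, fewer than half of them strong. This has probability at most $Cr\sum_{m\ge r}(6\xi^{\gamma/2})^m$. Combining four rectangles, we see that w.o.p., for all $x$ and all such $r$,
\begin{align}\label{eq:circuits}
\begin{gathered}
B_{2r}(x)\setminus B_r(x)\text{ contains $r/2$ strong circuits around $B_r(x)$,}\\
\text{and each edge lies on at most two of them.}
\end{gathered}
\end{align}
We work on this event. Transversal crossings intersect, so the circuits with $r=\ell$ all belong to one strong cluster $\D$. We denote its complement by $\I$ and call the components of $\I$ \emph{holes}. A hole that contains $x$ lies in $B_{2\ell}(x)$, and any two sites of $\D\cap B_{3\ell}(x)$ are joined by a strong path in $B_{6\ell}(x)$.

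For $A\subset B_n$, the $\En$-orthogonal complement of $\ell^2(A)$ in $\ell^2(B_n)$ is the space $\Hs_A$ of functions that are harmonic on $A$. Hence
\begin{align}\label{eq:galerkin}
\bigl\langle f,(H_{B_n}^{-1}-H_A^{-1})f\bigr\rangle=\max_{u\in\Hs_A}\bigl(2\langle f,u\rangle-\En(u)\bigr),
\end{align}
and the maximizer is $(H_{B_n}^{-1}-H_A^{-1})f$. We put
\[
\Hs=\Hs_{\I\cap B_n},\qquad \Gamma=H_{B_n}^{-1}-H_{\I\cap B_n}^{-1}.
\]
If $u\in\Hs$, or if $u$ is a function on the torus that is harmonic on $\I$, then
\begin{align}\label{eq:elliptic}
\|\nabla u\|^2\le\ell^C\En(u),
\end{align}
where $\nabla_au(x)=u(x+\e_a)-u(x)$. Indeed, by the maximum principle, the values of $u$ on a hole lie between its values at the adjacent sites of $\D$. (If a hole leaves $B_n$, then one of these sites is outside $B_n$.) These sites are joined by short strong paths. From \eqref{eq:galerkin} and \eqref{eq:elliptic} we obtain $\Gamma_{xx}\le\ell^C$, since the diagonal of the planar Dirichlet Green function is $O(\log n)$.

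For $p\in\{1,\dots,2n+1\}^2$ let
\[
\varphi_p(x)=\frac1{n+1}\prod_{a=1,2}\sin\frac{\pi p_a(x_a+n+1)}{2n+2},\qquad\omega_p=\frac{\pi^2|p|^2}{(2n+2)^2}.
\]
The $\varphi_p$ form an orthonormal basis of $\ell^2(B_n)$. The next result is proved in the appendix.

\begin{prop}\label{prop:hom}
There is a deterministic $\sigma=\sigma_n\in[\ell^{-C},1]$ such that the operator defined by $\bar\Gamma\varphi_p=(\sigma\omega_p)^{-1}\varphi_p$ satisfies
\begin{enumerate}
\item $\|(\Gamma-\bar\Gamma)\delta_x\|\prec1$ for all $x\in B_n$,
\item $\|Q^{1/2}(\Gamma-\bar\Gamma)Q^{1/2}\|_{\HS}\prec\|Q\|_{\HS}+n^{-1}\tr(Q\bar\Gamma)$ for all $Q\ge0$ that are diagonal in the basis $(\varphi_p)$.
\end{enumerate}
\end{prop}

\begin{defn}[Potential and regular part]
Let $0<\alpha\le(1-4\gamma)/10$. A hole $h$ is \emph{simple} if it contains a site $x\in B_n$ with $\pi_x\le E^{1-\alpha}$ and all edges that touch $h$ but not $x$ have conductance at least $E^\alpha$. Let $\Tr$ be the set of these sites $x$, and let $\Ns$ be the set of sites of $B_n$ in non-simple holes. We define
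\[
V=EH_{\Tr\cup\Ns}^{-1},\qquad K=M-V\ge0 .
\]
\end{defn}

The matrix $V$ is block diagonal. Its blocks are the sets $h\cap B_n$ for non-simple $h$, and the single sites $x\notin\Ns$, where it equals $V_x=v_x\ind_{\Tr}(x)$. We write $\|V\|_{(x)}$ for the norm of the block that contains $x$, and we put $c_0=\alpha\gamma(1-4\gamma)$.

\begin{lem}\label{lem:holes}
\begin{enumerate}
\item $K-E\Gamma$ is supported on the simple holes and has norm $\prec E^{1-\alpha}$. In particular $K_{xx}\prec E^{1-\alpha}$.
\item $\E\sum_{x\in\Ns}\min\{1,\|V\|_{(x)}\}\prec E^{c_0}n^2\rho$.
\item Let $\mathcal F$ be generated by $\Tr$, the conductances that do not touch $\Tr$, and the ratios $w_{xy}/\pi_x$ for $x\in\Tr$. Given $\mathcal F$, the variables $V_x$, $x\in\Tr$, are i.i.d.\ with density $4\gamma E^{4\gamma\alpha}v^{-1-4\gamma}$ on $[E^\alpha,\infty)$. If $K'$ is the value of $K$ after an independent resampling of these variables, then
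\begin{align}\label{eq:resample}
\pm(K-K')\le\ell^CE^{1-2\alpha}K .
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
(a) The matrix is the direct sum of $E(H_{h\cap B_n}^{-1}-H_{\{x\}}^{-1})$ over the simple holes $h$ with their traps $x$. Every site of $h\setminus\{x\}$ is joined to $\D$ by a straight path that avoids $x$, and the conductances along this path are at least $E^\alpha$. Thus $\|u\|^2\le\ell^CE^{-\alpha}\En(u)$ for all $u\in\ell^2(h\cap B_n)$ that are harmonic at $x$. Now apply \eqref{eq:galerkin} with $h\cap B_n$ in place of $B_n$.

(b) Let $x\in\Ns$ lie in the hole $h$. Let $u_x$ be the smallest number such that some nonempty connected $A\subset h\cap B_n$ has all its boundary conductances at most $u_x$. Each site of $h\cap B_n$ is then joined to the complement by conductances of size at least $u_x$, whence $\|V\|_{(x)}\le|h|^2E/u_x$.

Suppose that $u_x\le u$. If $|A|\ge2$, then near $x$ there is a dual circuit of at least six edges with conductances at most $u$. If $|A|=1$ and $4u\le E^{1-\alpha}$, then a fifth edge near $x$ has conductance below $E^\alpha$, because $h$ is not simple. Counting circuits, we get
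\[
\Pr[x\in\Ns,\ u_x\le u]\prec u^{6\gamma}+u^{4\gamma}\bigl(E^{\alpha\gamma}+\ind\{4u>E^{1-\alpha}\}\bigr)\qquad(u\le1).
\]
Integration against $Eu^{-2}\,du$ over $u\ge E$ bounds the contribution of $x$ by $E^{\min\{6\gamma,1\}}+\rho E^{\alpha\gamma}+\rho E^{\alpha(1-4\gamma)}$, up to logarithms.

(c) The sites of $\Tr$ are not adjacent. Changing their values $\pi_x$ within $(0,E^{1-\alpha}]$ at fixed ratios changes neither the strong edges nor $\Tr$. The density $\prod_{y\sim x}w_{xy}^{\gamma-1}$ factorizes into $\pi_x^{4\gamma-1}d\pi_x$ and a measure on the ratios. This gives the conditional law.

The space $\Hs_{\Tr\cup\Ns}$ is not affected by the resampling. For $u$ in this space, the four edges at $x\in\Tr$ carry energy at most $E^{1-\alpha}\max_{y,y'\sim x}|u(y)-u(y')|^2$. The neighbors of $x$ are joined within $B_{6\ell}(x)$ by paths that avoid $\Tr$ and have conductances at least $E^\alpha$. Hence the resampling changes $\En(u)$ by a factor $1+O(\ell^CE^{1-2\alpha})$, and \eqref{eq:resample} follows from \eqref{eq:galerkin}.
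\end{proof}

We put $M'=V+K'$ and $G'=(M'-z)^{-1}$. The advantage of $M'$ is that the $V_x$, $x\in\Tr$, keep their i.i.d.\ law given $\mathcal F'=\sigma(\mathcal F,K')$. Since the resampled environment has the original law, all estimates on $K$ also hold for $K'$. We also note that $\E|\Tr|\le Cn^2\rho E^{-4\gamma\alpha}$.

\subsection{Upper bound on the width of a trap}

\begin{prop}\label{prop:upper}
Let $0<\eps\le(1-4\gamma)/10$, $\delta=E^{1-\eps}$ and $z=\beta+i\delta$. There is $c>0$ such that
\begin{align}\label{eq:upper}
\E\;\delta\int_I\bigl\|G-(v-z)^{-1}\bigr\|_{\HS}^2\,d\beta\le E^cn^2\rho,
\end{align}
where $v$ acts by multiplication. Moreover, $\E\,\#\{j\colon\mu_j\ge1\}\le Cn^2\rho$.
\end{prop}

\begin{proof}
We take $\alpha=\eps/4$. The random variable in \eqref{eq:upper} equals
\begin{align}\label{eq:chi}
\sum_{x,j}\psi_j(x)^2\chi(\mu_j,v_x),\qquad\chi(\mu,v)=\delta\int_I\Bigl|\frac1{\mu-z}-\frac1{v-z}\Bigr|^2d\beta .
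\end{align}
We have $\chi\le C\min\{1,|\mu-v|^2/\delta^2\}$, and $\chi\le C\delta$ if both arguments lie outside $[1/2,3]$. We estimate the contribution of each site $x$.

Let $x\notin\Tr$. Since $\sum_j\psi_j(x)^2\mu_j=M_{xx}\ge v_x$, it contributes at most $C\delta+C\min\{1,M_{xx}\}$. By Lemma \ref{lem:holes}, the expected total is $\prec n^2\delta+E^{c_0}n^2\rho$.

Let $x\in\Tr$ and $V_x\notin[1/4,4]$. We have $(\mu_j-V_x)\psi_j(x)=\langle K\delta_x,\psi_j\rangle$ and $KM^{-1}K\le K$. Thus the indices with $\mu_j\in[1/2,3]$ have total weight at most $CK_{xx}$, and $x$ contributes $\prec\delta$.

Finally, let $x\in\Tr$ and $V_x\in[1/4,4]$, and put $z_x=V_x+i\delta$. The expected number of such sites is $O(n^2\rho)$, and each contributes at most $C(1-\delta\Im G_{xx}(z_x))$. By \eqref{eq:resample} we may replace $G$ by $G'$ at a cost $\prec E^{1-2\alpha}/\delta$. Let $\mathfrak n$ be the spectral measure in $\delta_x$ of the nonnegative matrix $M'-V_x\delta_x\delta_x^T$. It has mean $K'_{xx}$ and does not depend on $V_x$. The rank-one formula reads
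\[
\frac1{G'_{xx}(z_x)}=V_x-\frac{z_x}{1-m},\qquad m=\int\frac{\mu}{\mu-z_x}\,\mathfrak n(d\mu),
\]
and it yields $1-\delta\Im G'_{xx}(z_x)\le C|m|/\delta$. The integral of $|m|$ over $V_x\in[1/4,4]$ is $\prec K'_{xx}$. By Lemma \ref{lem:holes}(c), these sites contribute $\prec n^2\rho E^{1-2\alpha}/\delta$ in expectation. This proves \eqref{eq:upper}.

The last claim follows from $\#\{j\colon\mu_j\ge1\}\le\sum_x\min\{1,M_{xx}\}$, Lemma \ref{lem:holes} and $\E\min\{1,v_x\}\le C\rho$.
\end{proof}

\subsection{An Anderson model with long-range hopping}
For the rest of this section let $\alpha=(1-4\gamma)/10$, fix $\eps>0$, and put
\begin{align}\label{eq:kappa}
\kappa=E^\eps\min\{g,E^{-\theta}\},\qquad\eta=E/\kappa,\qquad z=\beta+i\eta\quad(\beta\in I).
\end{align}
We assume that $\kappa\ge1$, so that $g\ge E^{-\eps}$ and $\eps\le\theta$. Below there are finitely many error terms of the form $\kappa^CE^{c}$ in which $C$ and $c$ depend only on $\gamma$. We choose $\theta\in(0,\gamma)$ so small that each of them is at most $E^{\theta}$.

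\begin{defn}[Auxiliary operator]
Let $\bar V_x$, $x\in B_n$, be independent copies of $v_0\ind\{v_0\ge E^\alpha\}$. We define
\[
\bar K=E\bar\Gamma,\qquad\bar M=\bar V+\bar K,\qquad\bar G=(\bar M-z)^{-1}.
\]
\end{defn}

Thus $\bar V_x$ has an atom at zero and a density $C\rho\,v^{-1-4\gamma}$ on $[E^\alpha,\infty)$. The eigenvalues of $\bar K^{-1}$ are $|p|^2/R^2$, where $R^2=E(2n+2)^2/(\pi^2\sigma)$. Hence $c\,g\le\rho R^2\prec g$ and $R\ge cE^{-2\gamma}$. Let
\[
Q=\bigl(|\bar K^{-1}-1/\beta|+\rho\bigr)^{-1},\qquad P_r=\ind\{|\bar K^{-1}-1/\beta|\le r\},\qquad P_r^\perp=1-P_r .
\]
An integer $m$ has $m^{o(1)}$ representations as a sum of two squares. Therefore $\tr P_r\prec rNE$ for $r\ge\rho$. Summation over dyadic $r$ and the bound $\varphi_p^2\le C/N$ give
\begin{align}\label{eq:Q}
Q_{xx}\prec E,\quad\tr\bar K+\tr(Q\bar K)\prec NE,\quad\tr Q^2\prec\frac{NE}\rho,\quad\tr(P_r^\perp Q^2)\prec\frac{NE}r .
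\end{align}
For lower bounds we use a theorem of Hooley \cite{Hoo71}: if $s_1<s_2<\dots$ are the sums of two squares and $0\le a<5/3$, then $\sum_{s_{i+1}\le x}(s_{i+1}-s_i)^a=O\bigl(x(\log x)^{(a-1)/2}\bigr)$.

\begin{lem}\label{lem:lattice}
\begin{enumerate}
\item For $\beta\in I$ outside a set of measure $E^c$, we have $(P_\rho)_{xx}\ge\rho E^{1+\eps/10}$ for all but $E^cN$ sites $x$.
\item If $\rho\le r\le1/10$, then $\|P_r\|_{\ell^2\to\ell^4}^4\prec rE\,\bigl(r+1/(rR^2)\bigr)^{1/3}$.
\item Let $r=R^{-9/5}$. For $\beta\in I$ outside a set of measure $CR^{-1/5}$, all matrices $X=P_rXP_r$ satisfy
\[
\sum_x|X_{xx}-\langle X\rangle|^2\le CN^{-1}\|X\|_{\HS}^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $h=E^{-\eps/40}$. By Hooley's theorem with $a=3/2$, the points of $[0,2R^2]$ at distance more than $h$ from all numbers $|p|^2$, $p\in\{1,2,\dots\}^2$, have measure $\prec R^2h^{-1/2}+Rh$. The second term accounts for the perfect squares. By Markov's inequality, for $\beta$ outside a set of measure $E^c$, these points fill at most half of the interval of length $\rho R^2$ centered at $R^2/\beta$. Then $\tr P_\rho\ge\rho R^2/(4h)$. For $|p|\le2R$ we have $\varphi_p(x)^2\ge c/(Nh)$ outside a fraction $C(h^{-1/4}+R/n)$ of the sites. Outside twice this fraction, the bound holds for half of the modes in the range of $P_\rho$. There $(P_\rho)_{xx}\ge c\rho E/h^2$.

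(b) Put $Y=rR^2$. After odd reflection to the torus, a function in the range of $P_r$ has its Fourier coefficients in $\mathscr A=\{p\in\Z^2\colon||p|^2-R^2/\beta|\le Y\}$. For $q\ne0$ let $\mathfrak z(q)$ be the number of $p\in\mathscr A$ with $p-q\in\mathscr A$. If $p_\parallel$ and $p_\perp$ are the components of $p-q/2$ along and across $q$, then such a point satisfies
\begin{align}\label{eq:strip}
|p_\parallel|\le Y/|q|,\qquad\bigl|p_\parallel^2+p_\perp^2-(R^2/\beta-|q|^2/4)\bigr|\le Y .
\end{align}
For $|q|\le R$ this set lies within distance $CY/R$ of two arcs of length $CY/|q|$. For $|q|\ge R$ it lies in two rectangles with sides $2Y/R$ and $2\sqrt Y$. Let $q_0^3=Y(1+Y/R)$, so that $q_0\le2\sqrt Y$. Then $\mathfrak z(q)\le C(Y/q_0)(1+Y/R)=Cq_0^2$ for $|q|\ge q_0$. We apply the Cauchy--Schwarz inequality separately for $|q|<q_0$ and $|q|\ge q_0$, and find for $f=P_rf$ that
\[
\|f\|_4^4\le\frac CN\sum_q\Bigl|\sum_p\hat f(p)\overline{\hat f(p-q)}\Bigr|^2\le\frac{Cq_0^2}{N}\|f\|^4 .
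\]
It remains to note that $q_0^2\le CY(r+1/Y)^{1/3}$.

(c) Now $Y=R^{1/5}$. There are at most $CY^3R$ pairs $p\neq p'$ with $|p|\le2R$, $|p-p'|\le3Y$ and $||p|^2-|p'|^2|\le2Y$, since for each difference the point $p$ lies on one of $CY$ lines. Each pair lies in $\mathscr A$ for a set of $\beta$ of measure at most $CY/R^2$. So for $\beta$ outside a set of measure $CY^4/R$, the points of $\mathscr A$ are more than $3Y$ apart. The set \eqref{eq:strip} is covered by two squares of side $2Y$, and therefore $\mathfrak z(q)\le2$ for all $q\ne0$. After odd reflection, the $q$th Fourier coefficient of $x\mapsto X_{xx}$ is proportional to $\sum_{p-p'=q}\hat X_{pp'}$. Parseval's identity gives the claim with $(2n+2)^{-2}\tr X$ in place of $\langle X\rangle$. These two numbers differ by at most $CN^{-1}\|X\|_{\HS}$.
\end{proof}

The interaction between the traps is described by
\[
S=\bar K\bar G\bar K-\bar K=\bigl(1/z-\bar K^{-1}-t\bigr)^{-1},\qquad T=(\bar V-z)^{-1},\qquad t=T+\frac1z=\frac{\bar V}{z(\bar V-z)} .
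\]
The matrix $S$ is symmetric, and one checks that
\begin{align}\label{eq:ward}
\bar G=T+TST,\qquad\Im S=\eta\,(TS)^*(TS)\ge0 .
\end{align}
Since $0<4\gamma<1$, the function $\zeta\mapsto\E[\bar V_x/(\bar V_x-\zeta)]$ and its derivative are $O(\rho)$ in the upper half plane near $I$. Thus $s=\E t_x$ satisfies $|s|\le C\rho$, while $\Im(s-1/z)=\E\Im T_x\ge c\rho$. The deterministic matrix $S_0=(1/z-\bar K^{-1}-s)^{-1}$ therefore obeys
\begin{align}\label{eq:S0}
|S_0|\le CQ,\qquad\Im S_0\ge c\rho^{-1}P_\rho,\qquad S-S_0=S_0(t-s)S .
\end{align}
Further, $|t_x|\le C/\eta$, $\E|t_x|\prec\rho$ and $\E|t_x|^2\le C\rho/\eta$. All of this remains true if $\eta$ is increased up to $\rho$.

\begin{lem}\label{lem:apriori}
We have $\|Q^{-1/2}SQ^{-1/2}\|\prec\kappa$ and $\|Q^{1/2}|t|Q^{1/2}\|\prec\kappa$.
\end{lem}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tro12}: if $X_y$ are independent centered $N\times N$ matrices with $\|X_y\|\le a_1$, and $\sum\E X_yX_y^*$ and $\sum\E X_y^*X_y$ have norm at most $a_2$, then $\|\sum X_y\|\prec a_1+\sqrt{a_2}$. For $X_y=(t_y-s)Q^{1/2}\delta_y\delta_y^TQ^{1/2}$ we can take $a_1,a_2\prec E/\eta$, by \eqref{eq:Q} and $\|Q\|\le1/\rho$. The same holds with $|t_y|-\E|t_y|$ in place of $t_y-s$, which proves the second claim.

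Next we apply this at $z_0=\beta+i\eta_0$, where $\eta_0=E^{1-\eps'}$ and $\eps'>0$ is arbitrarily small. There $\|Q^{1/2}(t-s)Q^{1/2}\|\prec E^{\eps'/2}$, so w.o.p.\ $\|Q^{-1/2}S(z_0)Q^{-1/2}\|\le C$ by \eqref{eq:S0}. The spectral theorem gives $|\bar G(z)-\bar G(z_0)|\le(\eta_0/\eta)\Im\bar G(z_0)$. We conjugate with $Q^{-1/2}\bar K$ and obtain the first claim.
\end{proof}

Let a superscript $y$ indicate that $\bar V_y$ is set to zero, and let $\E_y$ be the expectation over $\bar V_y$. Since $\Pr[\bar V_y=0]\ge1/2$, we have $\E\Phi(S^y)\le2\E\Phi(S)$ for every $\Phi\ge0$. In particular $S^y_{yy}\prec\kappa E$. With
\[
\zeta_y=\frac{z^2}{z-S^y_{yy}}=z+S^y_{yy}+O(|S_{yy}^y|^2),\qquad\tau_y=\frac{t_y}{1-t_yS^y_{yy}}=\frac{\zeta_y}{z^2}\,\frac{\bar V_y}{\bar V_y-\zeta_y},
\]
the rank-one formulas read
\begin{align}\label{eq:rankone}
\bar G_{yy}=\frac1{\bar V_y-\zeta_y},\qquad S=S^y+\tau_yS^y\delta_y\delta_y^TS^y,\qquad t_yS\delta_y=\tau_yS^y\delta_y .
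\end{align}
Thus $\Im\zeta_y$ is the width of a trap at $y$. W.o.p.\ it is comparable to $\eta+\Im S^y_{yy}$. The number $\zeta_y$ is independent of $\bar V_y$, so the density of $\bar V_y$ gives w.o.p.
\begin{align}\label{eq:tau}
\E_y|\tau_y|\prec\rho,\quad\E_y|\tau_y|^2\asymp\frac\rho{\eta+\Im S^y_{yy}},\quad\E_y\tau_y-s\prec\rho\kappa E,\quad\E_y\Im\bar G_{yy}\le C\rho .
\end{align}
Note that $S$ and $\tau_y=t_y+t_y^2S_{yy}$ are always bounded by powers of $1/E$.

\subsection{Lower bound on the width of a trap}
The next lemma is the core of the proof. It states that the width remains almost of order $E$ when $\eta$ is much smaller than $E$. For $g\le E^{-\theta}$ the value of $\eta$ exceeds the level spacing $1/(n^2\rho)$ only by the factor $E^{-\eps}$.

\begin{lem}\label{lem:width}
There is $c>0$ such that $N^{-1}\sum_x\int_I\Pr\bigl[\Im S_{xx}\le E^{1+\eps/5}\bigr]\,d\beta\le E^c$.
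\end{lem}

\begin{proof}[Proof if $g\ge E^{-\gamma/5}$]
By \eqref{eq:S0} and Lemma \ref{lem:lattice}(a), it suffices to show that $\E|(S-S_0)_{xx}|^2\prec E^{2+\theta}$. Let $r=\rho E^{-\gamma/30}$. We split $Q^{1/2}$ according to $1=P_r+P_r^\perp$, and use Lemma \ref{lem:lattice}(b) and $\|f\|_4^4\le\|f\|^2\|f\|_\infty^2$ to obtain
\[
\|Q^{1/2}\|^4_{\ell^2\to\ell^4}\prec\rho^{-2}rE\cdot E^{\gamma/15}+E/r\prec E^{1+\gamma/30}/\rho .
\]
By Lemma \ref{lem:apriori} it follows that $\|S\delta_x\|_4^4\prec\kappa^4E^{3+\gamma/30}/\rho$. The Efron--Stein inequality, \eqref{eq:rankone} and \eqref{eq:tau} give
\[
\operatorname{Var}S_{xx}\le\sum_y\E|\tau_y|^2|S^y_{xy}|^4\prec\frac\rho\eta\,\E\|S\delta_x\|_4^4\prec\kappa^5E^{2+\gamma/30}.
\]
For the mean we write
\[
(S-S_0)_{xx}=\sum_y(S_0)_{xy}\bigl(\tau_y-s-s\tau_yS^y_{yy}\bigr)S^y_{yx}.
\]
The $\E_y$-expectation of the bracket is $\prec\rho\kappa E$, and $\|S_0\delta_x\|\,(\E\|S\delta_x\|^2)^{1/2}\prec\kappa E/\rho$. Hence $\E(S-S_0)_{xx}\prec\kappa^2E^2$.
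\end{proof}

\begin{proof}[Proof if $g\le E^{-\gamma/5}$]
Here we cannot afford to lose powers of $\kappa$ against $g$. Let $r=R^{-9/5}$ and $P=P_r$. Then $\rho/r\prec gR^{-1/5}\prec E^{\gamma/5}$. We write $\EE=\int\E\,d\beta$, where the integral is over the $\beta\in I$ for which Lemma \ref{lem:lattice}(a) and (c) hold.

\emph{Step 1: Only the range of $P$ matters.} Let $Z=S-S_0-P(S-S_0)P$. By \eqref{eq:S0}, \eqref{eq:Q} and Lemma \ref{lem:apriori},
\[
\E\|P^\perp(S-S_0)\|_1\le\E\,\bigl\|P^\perp S_0|t-s|^{1/2}\bigr\|_{\HS}\bigl\||t-s|^{1/2}S\bigr\|_{\HS}\prec\Bigl(\frac{\rho NE}r\Bigr)^{1/2}\bigl(\kappa^3NE\bigr)^{1/2}.
\]
The same holds for the transpose. Since also $\|Z\|\prec\kappa/\rho$, we get
\begin{align}\label{eq:Z}
\E\|Z\|_1\prec NE^{1+\eps},\qquad\E\|Z\|_{\HS}^2\prec NE/\rho .
\end{align}

\emph{Step 2: The diagonal of $SP$ is almost constant.} We have $\int_I\Im\bar G\,d\beta\le C\bar M^{-1}\le C\bar K^{-1}$, and thus $\EE\langle\Im S\rangle\prec E$. Moreover, $\|S\|_{\HS}^2\prec\kappa^2NE/\rho\le N$ and $|t_y|\le|T_y|+1$. With \eqref{eq:ward} and \eqref{eq:rankone} this gives
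\begin{align}\label{eq:ward2}
\EE\sum_y(1+|\tau_y|^2)\|S^y\delta_y\|^2\prec\kappa N .
\end{align}
We take $\E_y$ in the $y$th term and use the lower bound in \eqref{eq:tau}. Since $S^y=S$ if $\bar V_y=0$, we find
\begin{align}\label{eq:ward3}
\EE\sum_{y\colon\bar V_y=0}\frac{\|S\delta_y\|^2}{E+\Im S_{yy}}\prec\frac{\kappa N}\rho .
\end{align}
Let $\mathscr Y$ be the set of sites with $\bar V_y\ne0$ or $\Im S_{yy}>C_1\langle\Im S\rangle$. W.o.p.\ $|\mathscr Y|\le2N/C_1$. For $X=(PSP)^*PSP$, Lemma \ref{lem:lattice}(c) gives $\sum_yX_{yy}^2\le CN^{-1}(\tr X)^2$. If the constant $C_1$ is large, then $\mathscr Y$ carries at most half of $\tr X$, by the Cauchy--Schwarz inequality. Since $PSP=PS-PZ$, it follows that
\[
\|PSP\|_{\HS}^2\le4\sum_{y\notin\mathscr Y}\|S\delta_y\|^2+4\|Z\|_{\HS}^2 .
\]
The sum here is at most $C_1(E+\langle\Im S\rangle)$ times the sum in \eqref{eq:ward3}. By the Cauchy--Schwarz inequality and $\kappa\le E^\eps g$,
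\[
\EE\|PSP\|_{\HS}\prec(\kappa NE/\rho)^{1/2}\le NE^{1+\eps/2}.
\]
Now let $J=PJP$ be deterministic with $\|J\|\le C$. Then $SJ=PSPJ+ZJ$, so Lemma \ref{lem:lattice}(c) and \eqref{eq:Z} imply
\begin{align}\label{eq:flat}
\EE\,N^{-1}\sum_y\bigl|(SJ)_{yy}-\langle SJ\rangle\bigr|\prec E^{1+\eps/2}.
\end{align}

\emph{Step 3: The value of the constant.} Let $J=\rho PS_0$ and
\[
u_1=\langle(S-S_0)P\rangle/E,\qquad u_2=\langle SJ\rangle/E,\qquad e_y=(S^yJ)_{yy}/E-u_2^y .
\]
By \eqref{eq:S0} and \eqref{eq:rankone} we have $u_1=(N\rho)^{-1}\sum_y\bigl(\tau_y(u_2^y+e_y)-su_2\bigr)$. We multiply this identity by
\[
\Phi=\frac{\overline{u_1}}{(1+|u_1|)(1+|u_2|)} .
\]
The product $\Psi=u_2\Phi$ is a bounded Lipschitz function of $(u_1,u_2)$, and
\[
u_1\Phi=\frac1{N\rho}\sum_y\Bigl[\tau_ye_y\Phi+\tau_y(u_2^y-u_2)\Phi+(\tau_y-s)(\Psi-\Psi^y)+(\tau_y-s)\Psi^y\Bigr].
\]
We apply $\EE$ to the four terms. As $e_y$ is independent of $\bar V_y$, the first is $\prec E^{\eps/2}$ by \eqref{eq:tau} and \eqref{eq:flat}. By \eqref{eq:rankone},
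\[
|u_1-u_1^y|+|u_2-u_2^y|\le C|\tau_y|\,\|S^y\delta_y\|^2/(NE),
\]
so the second and the third are $\prec\kappa/g\le E^\eps$ by \eqref{eq:ward2}. The fourth is $\prec\kappa E$ by \eqref{eq:tau}. Therefore
\[
\EE\,\frac{|u_1|^2}{(1+|u_1|)(1+|u_2|)}\prec E^{\eps/2}.
\]
Only the $O(R^2)$ modes with $1/4\le|p|^2/R^2\le2$ contribute to $u_2$. For each of them $\int_I|\langle\varphi_p,S\varphi_p\rangle|\,d\beta\le C\log(1/\eta)$, by the spectral theorem for $\bar M$. Thus $\EE|u_2|\prec1$, and the Cauchy--Schwarz inequality gives $\EE\min\{1,|u_1|\}\prec E^{\eps/4}$.

Finally, $S=SP+S_0P^\perp+ZP^\perp$ and $\Im(S_0P^\perp)\ge0$, so that
\[
\Im S_{xx}\ge\Im\langle S_0P\rangle-E|u_1|-|(SP)_{xx}-\langle SP\rangle|-|(ZP^\perp)_{xx}| .
\]
The first term is at least $cE^{1+\eps/10}$ by \eqref{eq:S0} and Lemma \ref{lem:lattice}(a). The claim follows from Markov's inequality, the bound on $u_1$, \eqref{eq:flat} and \eqref{eq:Z}.
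\end{proof}

\subsection{Comparison of the resolvents}

\begin{lem}\label{lem:compare}
The conductances and $\bar V$ can be coupled in such a way that
\[
\E\int_I\eta^2\|G-\bar G\|_{\HS}^2\,d\beta\prec\kappa^CE^{c_0}g,
\]
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
\emph{Step 1: From $G$ to $G'$.} If $M-M'=\sum_im_if_if_i^T$ is the spectral decomposition, then $\|G-G'\|_1\le\sum_i|m_i|\,\|Gf_i\|\,\|G'f_i\|$. Since $\int\|Gf_i\|^2d\beta\le C/\eta$, and likewise for $G'$, we obtain from \eqref{eq:resample} that
\[
\int_I\eta^2\|G-G'\|_{\HS}^2\,d\beta\le2\eta\int_I\|G-G'\|_1\,d\beta\le C\|M-M'\|_1\prec n^2E^{2-3\alpha}\le E^{c_0}g .
\]

\emph{Step 2: The coupling.} We move the level shifts into the potential. Let $a$ be the diagonal matrix with $a_x=(K'-\bar K)_{xx}\ind_{\Tr}(x)$, and write
\[
M'=V_1+\bar K+W,\qquad V_1=V+a,\qquad W=K'-\bar K-a .
\]
Both $a$ and $W$ are $\mathcal F'$-measurable, and $W_{xx}=0$ on $\Tr$. Proposition \ref{prop:hom}, Lemma \ref{lem:holes}(a) and \eqref{eq:Q} give $a_x\prec E^{1-\alpha}$ and
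\begin{align}\label{eq:W}
\|W\delta_x\|\prec E^{1-\alpha},\qquad\|W\delta_x\|\ind_{\Ns}(x)\prec E,\qquad\|Q^{1/2}WQ^{1/2}\|_{\HS}\prec nE^{1-\alpha}.
\end{align}
The density in Lemma \ref{lem:holes}(c) is decreasing on its support and bounded by $E^{-\alpha}$. Given $\mathcal F'$, we can therefore construct independent variables $\hat V_x$, $x\in\Tr$, that have this density and equal $V_x+a_x$ except with probability $C|a_x|E^{-\alpha}$. For $x\notin\Tr$ we set $\hat V_x=v_x\ind\{v_x\ge E^\alpha\}$, which is $\mathcal F$-measurable. It vanishes outside $\Ns$, and on $\Ns$ it is at most $V_{xx}$. The field $\hat V$ has the law of $(v_x\ind\{v_x\ge E^\alpha\})_x$.

It remains to remove the dependence between neighbors. Let $\varrho=\Pr[\hat V_x\ne0]=C\rho^{1-\alpha}$ and $m=\lceil\varrho^{-1/3}\rceil$. Since $n\ge1/\rho$, we can cover all but $CN/m$ sites by non-adjacent squares of side $m$. The restrictions of $\hat V$ to these squares are independent. Two neighbors touch seven edges, so in one square the expected number of pairs of nonzero entries is at most $C(m^4\varrho^2+m^2\varrho^{7/4})$, for both $\hat V$ and $\bar V$. As the one-site marginals agree, the same expression bounds the total variation distance in the square, and hence also the expected number of disagreements under a maximal coupling. So we can arrange that $\E\,\#\{x\colon\hat V_x\ne\bar V_x\}\le CN\varrho^{4/3}\le CN\rho^{6/5}$.

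Let $T_1=(V_1-z)^{-1}$ and $t_1=T_1+1/z$. Let $D$ be the diagonal matrix whose entry $D_x$ is the norm of the block of $t_1$ that contains $x$. Then $t_1=D^{1/2}\Theta D^{1/2}$ with $\|\Theta\|\le1$. Let $\mathscr B$ consist of $\Ns$ and the sites where $V_1$ and $\bar V$ differ. For real $v$ we have $\int_I|v/(v-z)|\,d\beta\prec\min\{1,|v|\}$. The above estimates and Lemma \ref{lem:holes}(b) thus yield
\begin{align}\label{eq:mismatch}
\E\int_I\sum_{x\in\mathscr B}(D_x+|t_x|)\,d\beta\prec E^{c_0}n^2\rho,\qquad\E\int_I\tr D\,d\beta\prec n^2\rho .
\end{align}

\emph{Step 3: Negligible matrices.} For a matrix with singular values $\varsigma_i$ put
\[
|X|_*^2=\sum_i\min\{1,\varsigma_i^2\}=\min\bigl\{\|X_1\|_{\HS}^2+\rank X_2\colon X=X_1+X_2\bigr\}\le\min\bigl\{\|X\|_1,\|X\|_{\HS}^2\bigr\}.
\]
We call $X$ \emph{negligible} if $\E\int_I|X|_*^2\,d\beta\prec\kappa^CE^{c_0}g$, and \emph{tame} if it is the sum of a negligible matrix and a matrix of norm $\prec\kappa^C$. Cutting the singular values at $1/2$ gives a decomposition with $\|X_1\|\le1/2$ and $\|X_1\|^2_{\HS}+\rank X_2\le4|X|_*^2$. It follows that sums of negligible matrices, and their products with tame matrices, are negligible. Moreover, if $X$ is negligible and $1+X$ is invertible, then $(1+X)^{-1}-1$ is negligible. Indeed, it differs from $(1+X_1)^{-1}-1$ by a matrix of rank at most $\rank X_2$.

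Since $\|\eta(G'-\bar G)\|\le2$, it suffices to show that $\eta(G'-\bar G)$ is negligible.

\emph{Step 4: Changing the potential.} Let $G_1$ and $S_1$ be defined like $\bar G$ and $S$, with $V_1$ in place of $\bar V$. The matrix $T_1-T=t_1-t$ is supported on $\mathscr B$. By \eqref{eq:mismatch}, $Q_{xx}\prec E$ and $D_x+|t_x|\le C/\eta$, the matrices
\[
X=Q^{1/2}(t_1-t)Q^{1/2},\qquad\eta(T_1-T),\qquad\sqrt\eta\,(T_1-T)Q^{1/2},\qquad(D^{1/2}-|t|^{1/2})Q^{1/2}
\]
are negligible. Here we use the trace norm for the first two and the Hilbert--Schmidt norm for the others. By Lemma \ref{lem:apriori}, the matrices $\hat S=Q^{-1/2}SQ^{-1/2}$, $|t|^{1/2}Q^{1/2}$ and $\sqrt\eta\,TQ^{1/2}$ are tame. Thus $\hat S_1=Q^{-1/2}S_1Q^{-1/2}=(1-\hat SX)^{-1}\hat S$ differs from $\hat S$ by a negligible matrix. By \eqref{eq:ward},
\[
\eta G_1=\eta T_1+(\sqrt\eta\,T_1Q^{1/2})\,\hat S_1\,(\sqrt\eta\,Q^{1/2}T_1),
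\]
and so $\eta(G_1-\bar G)$ is negligible.

\emph{Step 5: Adding $W$.} Let $\Lambda=1+D+Q$. Since $T_1=-1/z+D^{1/2}\Theta D^{1/2}$ and $D^{1/2}Q^{1/2}$ is tame, the matrices $\Lambda^{-1/2}T_1\Lambda^{-1/2}$ and $\Lambda^{-1/2}T_1Q^{1/2}$ are tame. Hence so is $\hat G_1=\Lambda^{-1/2}G_1\Lambda^{-1/2}$. With $\hat W=\Lambda^{1/2}W\Lambda^{1/2}$ we have
\[
G'-G_1=\Lambda^{1/2}\bigl((1+\hat G_1\hat W)^{-1}-1\bigr)\hat G_1\Lambda^{1/2}.
\]
As $\|\eta\Lambda\|\le C$, it remains to show that $\hat W$ is negligible. We expand
\[
\|\hat W\|_{\HS}^2=\tr W(1+2Q)W+\tr WQWQ+2\tr W(1+Q)WD+\sum_{x,y}D_xD_yW_{xy}^2
\]
and apply $\E\int_Id\beta$. By \eqref{eq:W}, \eqref{eq:mismatch}, $\|\int_IQ\,d\beta\|\prec1$ and $\|Q\|\le1/\rho$, each of the first three terms gives $\prec n^2E^{2-2\alpha}\le E^{c_0}g$. In the last sum only $x,y\in\Tr\cup\Ns$ appear. The terms with $x\in\Ns$ or $y\in\Ns$ give $\prec\eta^{-1}E^2\cdot E^{c_0}n^2\rho=\kappa E^{c_0}g$. If $x,y\in\Tr$, then we may assume $x\ne y$. Given $\mathcal F'$, the variables $D_x$ and $D_y$ are then independent with means $\prec1$. These terms give $\prec n^2E^{2-2\alpha}$ as well.
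\end{proof}

\begin{prop}\label{prop:lower}
Let $\kappa\ge1$ and $z$ be as in \eqref{eq:kappa}, and let $b=E^{-\eps/2}/\kappa$. There is $c>0$ such that
\begin{align}\label{eq:lower}
\E\int_I\sum_x\bigl(\eta\Im G_{xx}-b\bigr)_+\,d\beta\le E^cn^2\rho\,\eta .
\end{align}
\end{prop}

\begin{proof}
By \eqref{eq:rankone} we have $\eta\Im\bar G_{xx}\le\eta/\Im\zeta_x$. W.o.p.\ this is at most $b/2$ unless $\Im S^x_{xx}\le E^{1+\eps/5}$. The latter event is independent of $\bar V_x$. So \eqref{eq:tau} and Lemma \ref{lem:width} give \eqref{eq:lower} with $\bar G$ and $b/2$ in place of $G$ and $b$. For real $u,u'$ and $b>0$,
\begin{align}\label{eq:plus}
(u+u'-b)_+\le(u-b/2)_++u'^2/b .
\end{align}
By Lemma \ref{lem:compare}, the passage from $\bar G$ to $G$ therefore costs $\prec\kappa^{C+1}E^{c_0}g=\kappa^{C+2}E^{c_0}n^2\rho\eta$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

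\paragraph{Large boxes.}
Propositions \ref{prop:upper} and \ref{prop:lower} hold for all $n\ge E^{-\gamma}$, if we replace $b$ by $2b$. To see this, let $n>E^{-6}$ and $n_0=\lceil E^{-3}\rceil$. Let $A\subset B_n$ be a union of non-adjacent translates of $B_{n_0}$ that misses at most $Cn^2E^3$ sites. By \eqref{eq:galerkin}, the rank of $M-EH_A^{-1}$ is at most $Cn^2E^3$. Hence the eigenvalue counting functions of the two matrices differ by at most this number, and their resolvents differ by at most $Cn^2E^3(\Im z)^{-2}$ in squared Hilbert--Schmidt norm. The value of $\kappa$ is the same for $n$ and $n_0$. We apply the propositions in each translate, bound the missing sites trivially, and use \eqref{eq:plus}.

\paragraph{Reduction to one energy window.}
Fix a large integer $m$ and let $E=2^iE_n$ with $|i|\le m$. Then $n^2\rho=2^{4\gamma i}k$, and $n\ge E^{-\gamma}$ for large $n$. The function $\chi$ in \eqref{eq:chi} is bounded below by a positive constant if its arguments differ by at least $\delta$ and one of them lies in $I$. Proposition \ref{prop:upper} with $\delta=E^{1-\eps/2}$ therefore gives
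\begin{align}\label{eq:pairs}
\E\sum_{x,j}\psi_j(x)^2\,\ind\bigl\{|\mu_j-v_x|\ge\delta,\ \{\mu_j,v_x\}\cap I\ne\emptyset\bigr\}\le CE^cn^2\rho .
\end{align}
The $v_x$ at even sites are independent. So with probability tending to one there are at least $c\,n^2\rho$ sites with $v_x\in[5/4,7/4]$. By \eqref{eq:pairs} and $\sum_j\psi_j(x)^2=1$, with probability tending to one there are at least half as many eigenvalues $\mu_j$ in $I$. For large $m$ this shows that $\Pr[\lambda_k\le2^mE_n]\to1$. On the other hand, the expected number of eigenvalues below $2^{-m}E_n$ is at most $C2^{-4\gamma m}k$.

As $m$ is arbitrary, it suffices to show for each fixed $i$ that the expected number of $j$ with $\mu_j\in I$ that violate (i) or (ii) is $o(k)$. Below, the constants $C$ may depend on $i$, but the exponents $c$ do not.

\paragraph{Proof of (i).}
For $\mu_j\in I$ we have
\[
\{x\colon|v_x-\mu_j|<\delta\}\subset A_j\subset\{x\colon|v_x-\mu_j|\le C_2E^{1-\eps}\}.
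\]
The bound on the mass follows from \eqref{eq:pairs} and Markov's inequality. Call $x$ \emph{crowded} if $v_x\in[1/2,3]$ and more than $E_n^{-2\eps}g_n$ sites $y\ne x$ satisfy $|v_y-v_x|\le2C_2E^{1-\eps}$. The variables $v_x$ and $v_y$ are independent unless $x\sim y$, and for neighbors both exceed $1/4$ with probability $O(E^{7\gamma})$. By Markov's inequality, the expected number of crowded sites is at most $C(kE^\eps+n^2E^{7\gamma})=o(k)$. If $|A_j|>1+E_n^{-2\eps}g_n$, then every site of $A_j$ is crowded. The number of eigenvectors with half of their mass on crowded sites is at most twice the number of these sites. This proves (i).

\paragraph{Proof of (ii).}
We define $\kappa$, $\eta$ and $b$ with $\eps/2$ in place of $\eps$. The sets in (ii) satisfy $|A|\le CE^{\eps/2}\kappa$. If $\kappa<1$, they are empty for large $n$, so let $\kappa\ge1$. We have
\[
\eta\Im G_{xx}\ge\frac12\sum_j\psi_j(x)^2\,\ind\{|\mu_j-\beta|\le\eta\},
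\]
and the function $u\mapsto(u-2b)_+$ is superadditive on $[0,\infty)$. Hence Proposition \ref{prop:lower} implies
\begin{align}\label{eq:atoms}
\E\sum_{j\colon\mu_j\in I}\sum_x\bigl(\psi_j(x)^2-4b\bigr)_+\le CE^cn^2\rho .
\end{align}
The expected number of $j$ for which the inner sum exceeds $E^{c/2}$ is thus $o(k)$. For all other $j$ with $\mu_j\in I$ and all sets $A$ as above,
\[
\|\psi_j\|_{\ell^2(A)}^2\le4b|A|+E^{c/2}\le CE^{\eps/4}+E^{c/2}.
\]
This completes the proof of the theorem.\qed

\section{The critical exponent and the infinite lattice}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Here $E_n$ is of order $n^{-(2-\nu)/(4\gamma)}$ and $g_n$ is of order $n^{\mathfrak d(\nu)}$. We apply the theorem with a sufficiently small parameter. If $\nu<\nu_c$, then $g_n$ is a negative power of $n$, and (i) shows that $A_j$ is a single site. If $\nu>\nu_c$, then (ii) applies to all sets with one element. If $\nu_c\le\nu\le\nu_1$, then $g_n\le CE_n^{-\theta}$, and the bounds in (i) and (ii) agree up to arbitrarily small powers of $n$.
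\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inf}]
Fix $E$, take $\eps=\theta/2$, and let $n\to\infty$ in Proposition \ref{prop:lower}, as extended in Section \ref{sec:main}. Then $b=E^{\theta/4}$. We have $G=f(H_{B_n})$, where $f(\lambda)=\lambda/(E-z\lambda)$ is continuous on $[0,8]$. Polynomial approximation of $f$ and stationarity give
\[
\E\int_I\bigl(\eta\Im f(H)_{00}-2b\bigr)_+\,d\beta\le E^c\rho\eta .
\]
As in \eqref{eq:atoms}, it follows that $\E\sum_{\lambda\in[E/2,E]}(\mathfrak m(\{\lambda\})-4b)_+\le CE^c\rho$. The same approximation and Proposition \ref{prop:upper} at energy $2E$ give $\E\,\mathfrak m([0,E])\le C\rho$. For $u\in[0,1]$ we have $u^2\le4bu+(u-4b)_+$. We sum over dyadic windows and note that zero is not an eigenvalue. This bounds the left-hand side in the corollary by $CE^c\rho$. Finally, $\mathfrak m$ has mean $\pi_0$, so $\E\,\mathfrak m([0,E])\ge\frac12\Pr[\pi_0\le E/2]\ge c\rho$.
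\end{proof}

\appendix
\section{Appendix}
Here we prove Proposition \ref{prop:hom}. We work on the torus, identify functions of edges with vector fields, and write $H=\nabla^*w\nabla$. For $i=1,2$ let $\phi_i=-H^{-1}\nabla^*w\e_i$ be the corrector with spatial mean zero. By the lattice symmetries, $\E[w(\e_i+\nabla\phi_i)]=\sigma\e_i$, where
\[
\sigma=L^{-2}\,\E\sum_ew_e(\e_1+\nabla\phi_1)(e)^2\le1 .
\]
The flux $q_i=w(\e_i+\nabla\phi_i)-\sigma\e_i$ is centered and divergence free. On $B_{n+3}$ it is therefore the rotated gradient of a stream function $\Sigma_i$ on the faces, which we normalize to vanish at one face.

\begin{lem}\label{lem:corr}
We have $\sigma\ge\ell^{-C}$, $\phi_i\prec1$ and $\Sigma_i\prec1$. Moreover, each of the scalar fields
\[
Y=\nabla_a\phi_i,\qquad q_{i,a},\qquad q_{l,a}\nabla_a\phi_i,\qquad q_{l,a}\,\phi_i(\cdot+\e_a)
\]
satisfies $\langle J,Y-\E Y\rangle\prec\|J\|$ for deterministic $J$.
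\end{lem}

\begin{proof}
The variables $\log(1/w_e)$ are exponential, so their joint law satisfies a dimension-free Poincar\'e inequality \cite{BL97}. Applied to powers of a function $X$, it gives for each $m\ge2$
\begin{align}\label{eq:poincare}
\|X-\E X\|_{L^m}\le C_m\bigl\||\partial X|\bigr\|_{L^m},\qquad|\partial X|^2=\sum_e\Bigl(w_e\frac{\partial X}{\partial w_e}\Bigr)^2 .
\end{align}
Let $\Pi=w\nabla H^{-1}\nabla^*$. Its entries are currents caused by a unit source, so they are at most one in modulus. As $\nabla\phi_i=-\Pi^T\e_i$, all quantities below are deterministically bounded by powers of $L$.

On the event \eqref{eq:circuits} we have $\|\Pi\|\le\ell^C$. Indeed, write $H^{-1}\nabla^*J=u+H_\I^{-1}\nabla^*J$. Then $u$ is harmonic on $\I$ and $\En(u)=\langle J,\nabla u\rangle$, so $\|\nabla u\|\le\ell^C\|J\|$ by \eqref{eq:elliptic}. The second summand causes a current of at most $\sum_{x\in h}|\nabla^*J(x)|$ on each edge that touches a hole $h$, and none elsewhere.

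Differentiating the corrector equation, we find
\begin{align*}
w_e\tfrac{\partial}{\partial w_e}\langle J,\nabla\phi_i\rangle&=-(\e_i+\nabla\phi_i)(e)\,(\Pi J)(e),\\
w_e\tfrac{\partial}{\partial w_e}\langle J,q_i\rangle&=(\e_i+\nabla\phi_i)(e)\,(wJ-\Pi wJ)(e).
\end{align*}
With $\Xi=\max_i\|\e_i+\nabla\phi_i\|_\infty$ we thus have, on the event \eqref{eq:circuits} and for all $J$,
\begin{align}\label{eq:sens}
|\partial\langle J,\nabla\phi_i\rangle|+|\partial\langle J,q_i\rangle|\le\ell^C\,\Xi\,\|J\| .
\end{align}

Next we bound $\Xi$ in terms of $\Phi=1+\max_i\osc\phi_i\le CL^3$. The function $u=x_i+\phi_i$ is locally harmonic. Let $\En_r$ be its energy in a box $B_r$ with arbitrary center. By the maximum principle, $\osc_{B_r}u$ is at most the sum of $|\nabla u|$ along any circuit in \eqref{eq:circuits}. We sum over these circuits and use the Cauchy--Schwarz inequality to get
\[
(\osc_{B_r}u)^2\le C(\En_{2r}-\En_r)\qquad(\ell\le r\le L/8).
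\]
The case $r=\ell$, summed over all centers, shows that $\sigma\ge\ell^{-C}$. Since $w\le1$, Caccioppoli's inequality gives $\En_{r/2}\le C(\osc_{B_r}u)^2$. Thus $\En_{r/2}\le(1-c)\En_{2r}$, and by iteration $\osc_{B_\ell}u\le C(\ell/r)^{c_1}\osc_{B_r}u$ for some $c_1\in(0,1)$. We choose $r$ of order $\max\{\ell,\Phi^{1/3}\}$ and obtain $\Xi\le C\ell^2\Phi^{1-c_1/3}$.

Effective resistances in the planar lattice are logarithmic. So $\phi_i(x)-\phi_i(y)=\langle J,\nabla\phi_i\rangle$ for a deterministic unit flow $J$ with $\|J\|^2\le C\log n$. This difference is centered, and \eqref{eq:poincare} and \eqref{eq:sens} give
\[
\|\Phi\|_{L^m}\le C_mL^{4/m}\ell^C\|\Phi\|_{L^m}^{1-c_1/3}.
\]
As $m$ is arbitrary, $\Phi\prec1$, and hence $\phi_i\prec1$ and $\Xi\prec1$. Now \eqref{eq:poincare} and \eqref{eq:sens} prove the claim for the first two fields $Y$. Testing $q_i$ against unit flows between the faces of $B_{n+3}$ gives $\Sigma_i\prec1$.

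For the last two fields we use the product rule and apply \eqref{eq:sens} with the undifferentiated factor absorbed into $J$. This covers all terms except $\partial\langle f,\phi_i\rangle$, where $f$ is a translate of $Jq_{l,a}$ and is held fixed. We write this pairing as $\langle\nabla(\nabla^*\nabla)^{-1}f,\nabla\phi_i\rangle$, where the inverse annihilates constants. By the bound for $q_{l,a}$, the coefficients of $f$ in the orthonormal Fourier basis are $\prec\|J\|/L$. Summation over the frequencies gives $\|\nabla(\nabla^*\nabla)^{-1}f\|\prec\|J\|$, so \eqref{eq:sens} applies again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hom}]
For $f\in\ell^2(B_n)$ let $\bar u$ solve $\sigma\nabla^*\nabla\bar u=f$ in $B_n$ with zero boundary values, and extend $\bar u$ to the torus by odd reflection. The operator $f\mapsto\bar u$ is diagonal in the basis $(\varphi_p)$ and differs from $\bar\Gamma$ by at most $C/\sigma$ in norm. We may therefore use it in place of $\bar\Gamma$. An expansion in this basis gives $\|\nabla^2\bar u\|+\|\nabla\bar u\|_\infty\prec\|f\|$. All bounds below hold for all $f$ simultaneously.

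Let $U=\bar u+\sum_i\phi_i\nabla_i\bar u$, and define the vector fields
\[
F_1=\sum_i\nabla_i\bar u\,\nabla\phi_i,\qquad F_{2,a}=\sum_i\phi_i(\cdot+\e_a)\nabla_a\nabla_i\bar u,\qquad F_3=\sum_i\nabla_i\bar u\;q_i .
\]
Then $\nabla U=\nabla\bar u+F_1+F_2$ and $w\nabla U=\sigma\nabla\bar u+F_3+wF_2$. Let $u\in\ell^2(B_n)$. Summation by parts turns $\langle F_3,\nabla u\rangle$ into pairings of $\Sigma_i$ with the curl of $\nabla_i\bar u\,\nabla u$. This curl equals $\nabla_1\nabla_i\bar u\,\nabla_2u(\cdot+\e_1)-\nabla_2\nabla_i\bar u\,\nabla_1u(\cdot+\e_2)$. By Lemma \ref{lem:corr} it follows that
\begin{align}\label{eq:residual}
\En(U,u)-\langle f,u\rangle\prec\|f\|\,\|\nabla u\|\qquad(u\in\ell^2(B_n)).
\end{align}
Let $\tilde U$ be harmonic on $\I\cap B_n$ and equal to $U$ elsewhere. On $B_{3\ell}(y)$, the function $U$ differs by $\prec\max_{B_{4\ell}(y)}|\nabla^2\bar u|$ from the harmonic function $x\mapsto\bar u(y)+\sum_i(x_i-y_i+\phi_i(x))\nabla_i\bar u(y)$. The maximum principle in each hole thus gives $\|\tilde U-U\|\prec\|f\|$.

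(a) Let $U_\partial$ be harmonic in $B_n$ and equal to $U$ outside. Since $\bar u$ vanishes on the boundary, $U_\partial\prec\|f\|$ in $B_n$. The function $u=\tilde U-U_\partial-\Gamma f$ lies in $\Hs$ and satisfies $\En(u)=\En(U,u)-\langle f,u\rangle$. By \eqref{eq:elliptic} and \eqref{eq:residual}, $\|u\|_\infty\le C\sqrt{\log n}\,\|\nabla u\|\prec\|f\|$. Hence $\Gamma f-\bar u\prec\|f\|$ at every site of $B_n$, which is (a).

(b) Consider the quadratic form
\[
\mathfrak b(f)=\|f\|^2+\sum_{n-1\le|x|_\infty\le n+2}|\nabla\bar u(x)|^2,
\]
and write $\simeq$ for equality up to an error $\prec\mathfrak b(f)$. Let $U^0=U\ind_{B_n}$ and let $\hat U$ be its $\En$-orthogonal projection onto $\Hs$. The maximum principle gives $\|\hat U-U^0\|^2\prec\mathfrak b(f)$. The bound \eqref{eq:residual} holds for $U^0$ and $\hat U$ with $\mathfrak b(f)^{1/2}$ in place of $\|f\|$. In particular $\En(\hat U-\Gamma f)\prec\mathfrak b(f)$, by \eqref{eq:elliptic}. With $\mathcal J(u)=2\langle f,u\rangle-\En(u)$ we obtain
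\[
\langle f,\Gamma f\rangle=\mathcal J(\hat U)+\En(\hat U-\Gamma f)\simeq\mathcal J(U^0)\simeq\sum_{B_n}\bigl(2\sigma\nabla\bar u\cdot\nabla U-\nabla U\cdot w\nabla U\bigr).
\]
We insert the formulas for $\nabla U$ and $w\nabla U$. Since $\|F_2\|\prec\|f\|$ and $\sigma\sum_{B_n}|\nabla\bar u|^2\simeq\langle f,\bar u\rangle$, this gives
\begin{align}\label{eq:form}
\langle f,\Gamma f-\bar u\rangle\simeq\sum_{B_n}\bigl(\sigma\nabla\bar u\cdot F_1-F_3\cdot\nabla\bar u-F_3\cdot F_1-2F_3\cdot F_2\bigr).
\end{align}
The random coefficients on the right are the four fields of Lemma \ref{lem:corr}. The first three terms are centered. For the third this follows from stationarity and $\langle q_l,\nabla\phi_i\rangle=0$. The mean of the fourth is a combination of the sums $\sum_{B_n}\nabla_l\bar u\,\nabla_a\nabla_i\bar u$ with constant coefficients $\prec1$. These sums are $\simeq0$, because
\[
2\nabla_l\bar u\,\nabla_a\nabla_i\bar u=\nabla_a(\nabla_i\bar u\nabla_l\bar u)+\nabla_i(\nabla_a\bar u\nabla_l\bar u)-\nabla_l(\nabla_a\bar u\nabla_i\bar u)+O(|\nabla^2\bar u|^2).
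\]
Thus $\langle f,\Gamma f-\bar u\rangle\simeq\langle f,\Upsilon f\rangle$, where $\Upsilon$ is the symmetric matrix of the centered right-hand side of \eqref{eq:form}.

For $f=\varphi_p$, both $\nabla\bar u$ and $\nabla^2\bar u$ are pointwise $\prec n^{-1}\omega_p^{-1/2}$. Lemma \ref{lem:corr} therefore gives
\[
\langle\varphi_p,\Upsilon\varphi_{p'}\rangle\prec n^{-1}(\omega_p\omega_{p'})^{-1/2}.
\]
The matrix of the boundary sum in $\mathfrak b$ obeys the same bound, since that sum has $O(n)$ terms. Any matrix $X$ with such entries satisfies $\|Q^{1/2}XQ^{1/2}\|_{\HS}\prec n^{-1}\tr(Q\bar\Gamma)$, and the term $\|f\|^2$ in $\mathfrak b$ contributes $\|Q\|_{\HS}$. As $\pm X\le Y$ implies $\|X\|_{\HS}\le\|Y\|_{\HS}$, claim (b) follows.
\end{proof}

\end{document}
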